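# A SQUARE-ROOT LAW FOR FILTERING THE ENTROPY OF SLOWLY RECURRENT COLLET–ECKMANN MAPS, WITH AN APPLICATION TO THE LOGISTIC FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how fast the metric entropy of a map τ can be estimated from the autoregression $X_{i+1}=\tau(X_i)+\epsilon_i$, when τ is an S-unimodal Collet–Eckmann map with an infinite, slowly recurrent critical orbit. For Gaussian errors and Hölder smoothness $s>3$ the rate is $n^{-s/(4s+2)}$, the square root of the rate for τ itself. In the logistic family, at almost every parameter with an absolutely continuous invariant probability, the rate is $n^{-1/4}$ for Gaussian errors and $n^{-1/2}$ for uniform errors. The proofs rest on an asymptotic formula for the change of entropy under a perturbation of the map. The formula also shows that linear response fails at almost every such logistic parameter.

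**Keywords:** nonlinear autoregression, metric entropy, Collet–Eckmann map, Besov space, linear response.

## 1. Introduction

Suppose that $X_0,\dots,X_n$ are observed from the model
$$X_{i+1}=\tau(X_i)+\epsilon_i. \tag{1.1}$$
Here τ is an unknown map of $I=[0,1]$, set equal to zero outside $I$. The errors are iid with a fixed law and are independent of $X_0$, whose law does not depend on τ. For the maps considered below, τ has an absolutely continuous invariant probability measure (acim) with density $\rho_\tau$, and its metric entropy is
$$h(\tau)=\int\log|\tau'|\,\rho_\tau\,dx. \tag{1.2}$$
To filter the entropy is to estimate this number from the noisy data.

The problem was studied by Bahsoun et al. [4] and, for piecewise expanding maps, by Babu et al. [3]. Doosti et al. [11] constructed wavelet estimators of τ and τ′ and proposed using them in (1.2) for any map with an acim. They gave no rate for the entropy. There are two obstacles. First, the data follow the stationary law of the noisy chain. Averaging against that law gives the Lyapunov exponent of the noisy system (see Whang and Linton [21]), which is a different quantity. Second, when τ has a critical point, an arbitrarily small error in τ can create an attracting cycle and destroy the acim.

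We treat the class $\mathcal G$ of S-unimodal Collet–Eckmann maps with an infinite, slowly recurrent critical orbit. It contains almost every logistic map that has an acim. For $\tau\in\mathcal G$, any estimator of τ with uniform error $\delta_n$ yields an estimator of $h(\tau)$ with error $O(\delta_n^{1/2}\log^2\delta_n)$. The square root cannot be avoided:

- For Gaussian errors and smoothness $s>3$, no estimator has error $o_P(n^{-s/(4s+2)})$ at every $C^s$ map in $\mathcal G$.
- In the logistic family, no estimator has error $o_P(n^{-1/4})$ for Gaussian errors, or $o_P(n^{-1/2})$ for uniform errors, on a positive measure set of parameters with an acim.

The constants in our upper bounds depend on τ. The estimator is a theoretical construction, and we do not claim that it can be computed efficiently.

The closest earlier work is in dynamics. Freitas [12] proved continuity of the entropy on the Benedicks–Carleson parameters. Ruelle [19] described the invariant density of a Misiurewicz map as a regular function plus square-root spikes. Baladi, Benedicks and Schnellmann [5] proved that averages of 1/2-Hölder observables are 1/2-Hölder in the parameter, up to logarithms, along sets of density one. They obtained matching lower bounds at Misiurewicz–Thurston parameters, a countable set in the logistic family, for specially chosen observables. Baladi and Smania [6] brought Abel's half-integral into this subject. For piecewise expanding families, the behaviour at almost every parameter was found by de Lima and Smania [9]. To our knowledge, the asymptotic formula below and the lower bound at almost every chaotic logistic parameter are new.

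Section 2 collects known facts. Section 3 studies the invariant density, and Section 4 the response of the entropy. The estimator and the nonparametric rate are in Section 5. Section 6 treats the logistic family.

## 2. Preliminaries

### 2.1. Slowly recurrent maps

We write $|B|$ for Lebesgue measure and $B(x,t)=(x-t,x+t)$. A $C^3$ map $f:I\to I$ is *S-unimodal* if $f(0)=f(1)=0$, $f'(0)>1$, it has a single critical point $c$, $f''(c)<0$, and its Schwarzian derivative is negative. Put
$$c_k=f^k(c),\qquad d_k=|c_k-c|,\qquad D_k=(f^k)'(c_1).$$
The class $\mathcal G$ consists of the S-unimodal maps with infinite critical orbit such that
$$\liminf_{k\to\infty}\frac{\log|D_k|}{k}>0,\qquad \lim_{t\to0}\limsup_{n\to\infty}\frac1n\sum_{1\le k\le n,\ d_k<t}\log\frac1{d_k}=0. \tag{2.1}$$
These are the Collet–Eckmann condition and Tsujii's slow recurrence condition. The second implies $\log d_k=o(k)$. For bounded $v$ put
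$$J_f(v)=\sum_{k\ge0}v(c_k)/D_k.$$
A *lap* of $f^n$ is a maximal interval of monotonicity. We denote the Frobenius–Perron operator by $P_f$.

**Theorem 2.1** *For $f\in\mathcal G$ there are $C$ and $\theta<1$ such that the following hold.*

(a) ([18], [10, §V.4], [17]) *For all $n$ and all Borel sets $B$, $|f^{-n}B|\le C|B|^{1/2}$. Every lap of $f^n$ has length at most $C\theta^n$.*

(b) ([14], [10]) *There is a unique acim $\mu_f=\rho_f\,dx$. It is ergodic and its entropy is given by* (1.2). *Its support Λ is a cycle of $p$ intervals $\Lambda_i$ with endpoints $c_1,\dots,c_{2p}$, and $c$ is interior to Λ. The density is bounded away from zero on Λ. Every subinterval of $\Lambda_i$ is mapped onto $\Lambda_i$ by an iterate of $f^p$.*

(c) ([15], [7]) *For Lipschitz $\phi,\psi$,*
$$\Big|\int_{\Lambda_i}\phi\circ f^n\,\psi\,d\mu_f-p\int_{f^n\Lambda_i}\phi\,d\mu_f\int_{\Lambda_i}\psi\,d\mu_f\Big|\le C\theta^n\|\phi\|_{\rm Lip}\|\psi\|_{\rm Lip}.$$

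**Theorem 2.2** (a) ([20], [13]) *Let $f_a$, $a_0\le a\le a_*$, be a $C^2$ family of S-unimodal maps with a common critical point. Suppose that at $a_*$ the critical orbit lands on a repelling fixed point and $J_{f_a}(\partial_af_a)\ne0$. Then* (2.1) *and $J_{f_a}(\partial_af_a)\neq0$ hold on a set of parameters of positive measure.*

(b) ([2], [13], [16]) *Let $\tau_a(x)=ax(1-x)$. The set $\mathcal C$ of parameters with $\tau_a\in\mathcal G$ and $J_a:=J_{\tau_a}(x(1-x))\ne0$ has positive measure. It contains almost every $a$ for which $\tau_a$ has an acim.*

In (a), only countably many of the parameters have a finite critical orbit. Indeed, at a multiple root of $c_k(a)=c_l(a)$, $k\neq l$, the sequence $\partial_ac_i$ is eventually periodic, and then $J_{f_a}(\partial_af_a)=\lim\partial_ac_{i+1}/D_i=0$.

For an integer $M\ge3$, let $\mathcal G_M$ consist of the maps $f\in\mathcal G$ with the following properties, for some $\alpha\in[1/M,1]$ and all $k\ge1$. The first three derivatives are bounded by $M$, the laps of $f^k$ have length at most $Me^{-\alpha k}$, and
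$$|f'(x)|\ge\frac{|x-c|}M,\qquad c_k\ge\frac1M,\qquad \liminf_{t\to0}\frac{\mu_f(B(c,t))}{2t}\ge\frac1M,$$
$$|D_k|\ge\frac{e^{\alpha k}}M,\qquad d_k\ge\frac{e^{-\alpha k/4}}M,\qquad |f^{-k}B|\le M|B|^{1/2}\ \text{ for all }B. \tag{2.2}$$
These classes increase with $M$, and their union is $\mathcal G$.

By (2.2) the functions $P_f^n1$ are uniformly integrable, so their Cesàro means converge to $\rho_f$ in $L_1$. Applying (2.2) to $f(B(c,t))$ gives
$$|f^{-k}B(c,t)|\le Ct,\qquad \mu_f(B(c,t))\le Ct. \tag{2.3}$$
If ω is an inverse branch of an iterate of $f$, the negative Schwarzian derivative makes $|\omega'|^{-1/2}$ concave. Hence $|\omega'|$ is convex, and $|\omega''/\omega'|$ is at most 2 divided by the distance to the ends of the domain of ω.

### 2.2. A Besov norm

We use the norm of $B^{1/3}_{1,\infty}(\mathbb R)$,
$$\|\nu\|_*=\|\nu\|_1+\sup_{t\ne0}|t|^{-1/3}\|\nu(\cdot+t)-\nu\|_1.$$
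This space is an interpolation space between $L_1$ and the functions of bounded variation, and it embeds in $L_{4/3}$. Below, Var denotes total variation on $\mathbb R$.

The *spike* with vertex $y$ and length $l$ is $\chi^l_y(x)=(y-x)^{-1/2}1_{(y-l,y)}(x)$. Direct computation gives
$$\|\chi^l_y-\chi^l_{y'}\|_1\le4|y-y'|^{1/2},\qquad\|\chi^l_y\|_*\le C(1+\sqrt l),\qquad \mathrm{Var}(\chi^{l'}_y-\chi^l_y)=2l^{-1/2}\quad(l'>l). \tag{2.4}$$

## 3. The invariant density near the critical orbit

Fix $M$. For small δ put
$$r=\delta^{2/5},\qquad K=\max\{k:M^k\le\delta^{-1/100}\}.$$
The letter η denotes a positive exponent that depends only on $M$ and may decrease from line to line. Let $f,g\in\mathcal G_M$ with $\|f-g\|_\infty\le\delta$, and let $c^g$ be the critical point of $g$. By interpolation,
$$\|f'-g'\|_\infty\le C\delta^{2/3},\qquad\|f''-g''\|_\infty\le C\delta^{1/3},\qquad|c^g-c|\le C\delta^{2/3}. \tag{3.1}$$

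Put $\kappa=|f''(c)|/2$. For $1\le k\le K+1$, call $F:[-r,r]\to I$ a *fold of age $k$* if
$$|F-c_k|\le\delta^{3/4},\qquad F'(x)=-2\kappa D_{k-1}\,x\,\big(1+O(\delta^{1/3})\big). \tag{3.2}$$
The maps $f^k(c+x)$, $g^k(c^g+x)$ and, for $t=O(\delta)$, $f^{k-1}(c_1+t-\kappa x^2)$ are such folds. Indeed, the orbits involved stay within $CM^Kr^2$ of the critical orbit of $f$, while $d_i\ge\delta^{1/100}/M$ for $1\le i\le K$. So the first factor in the chain rule has relative error $O(\delta^{1/3})$, and each later factor has relative error $O(\delta^{3/5})$.

Let $[F]$ be the density of the image under $F$ of Lebesgue measure on $[-r,r]$. A fold can be written as $F(0)-\kappa D_{k-1}\xi(x)^2$ with $\xi(0)=0$ and $\xi'=1+O(\delta^{1/3})$. Therefore
$$\big\|[F]-[F(0)-\kappa D_{k-1}x^2]\big\|_1\le Cr\delta^{1/3}\le C\delta^{2/3}. \tag{3.3}$$
The second density is $|\kappa D_{k-1}|^{-1/2}$ times a spike with vertex $F(0)$, or the mirror image of one.

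**Lemma 3.3** *With constants depending only on $M$, the following hold.*

(a) *There is $w_g\in[1/M,C]$ such that $\int_{B(c^g,t)}|\rho_g-w_g|\le Ct^{3/2}$ for small $t$.*

(b) $\|\rho_g\|_*\le C$.

(c) *With $B=B(c^g,r)$,*
$$\Big\|(P_g-P_f)\Big(\rho_g-w_g\sum_{k=0}^KP_g^k1_B\Big)\Big\|_1\le C\delta^{1/2+\eta}.$$

**Proof.** In this proof $c,c_k,d_k,D_k,\alpha$ refer to $g$, and $P=P_g$. An endpoint $z\notin\{0,1\}$ of a lap $Z$ of $g^n$ has an *age* $k$, defined by $g^{n-k}z=c$. Then $g^nz=c_k$, and $g^{n-k}Z$ lies in a lap of $g^k$ adjacent to $c$. By (2.3), the laps with an endpoint of age $k$ have total length at most $Ce^{-\alpha k}$.

(a) Let $T=B(c,\sqrt t)$. If $g^nZ$ meets $T$ without covering it, then $Z$ has an endpoint of age $k$ with $d_k\le\sqrt t$, so $e^{-\alpha k}\le M^4t^2$. Such laps have total length $O(t^2)$.

On $B(c,t)$, the contribution to $P^n1$ of the laps whose images cover $T$ has logarithmic derivative $O(t^{-1/2})$ and integral $O(t)$. Hence $P^n1$ differs from its mean on $B(c,t)$ by $O(t^{3/2})$ in $L_1(B(c,t))$. The same follows for $\rho_g$ by taking Cesàro means. Comparing the radii $t$ and $t/2$ shows that the means of $\rho_g$ converge, at rate $\sqrt t$, to a limit $w_g$. Its bounds come from (2.3) and the definition of $\mathcal G_M$.

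(b) We define intervals $B_k\ni c$ and numbers $l_k$. For $k\le K+1$ let $B_k=B$. By (3.2), $g^k$ maps each half of $B$ monotonically onto an interval of length at least $l_k:=r^2/C$. For $k>K+1$ let $l_k=\delta$, and let $B_k$ be the set of $x$ in the two laps of $g^k$ adjacent to $c$ with $|g^kx-c_k|<\delta$. We claim that
$$\sum_{k>K+1}|B_k|\le C\delta^{1/2+\eta}. \tag{3.4}$$
The terms with $e^{-\alpha k}<\delta$ contribute $O(\delta)$, by the bound on laps.

For the other terms, let $Z$ be a lap of $g^k$ adjacent to $c$. If its other endpoint is 0 or 1, then $|g^kZ|\ge1/M$. Otherwise $g^jZ$ has endpoints $c_j$ and $c$ for some $1\le j<k$, and (2.2) gives $\delta^{1/4}/M\le d_j\le M|g^kZ|^{1/2}$. In both cases $|g^kZ|>2\delta$.

Let ω invert $g^{k-1}$ on $gZ$. The positive concave function $|\omega'|^{-1/2}$ equals $|D_{k-1}|^{1/2}$ at $c_k$, so it is at least half of this within distance δ of $c_k$. Thus $|B_k|\le C(\delta/|D_{k-1}|)^{1/2}$, and (3.4) follows.

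Now take $n$ large. Remove from $I$ the two outer laps of $g^{n+1}$ and all the sets $g^{-(n+1-k)}B_k$, $1\le k\le n+1$. Call the remainder $Y$. The removed sets with $k\le K+1$ are disjoint, because $g^jB\cap B=\emptyset$ for $1\le j\le K$. So (2.3) and (3.4) give
$$\Big\|P^n1-\sum_{k=0}^KP^k(1_BP^{n-k}1)-P^n1_Y\Big\|_1\le C\delta^{1/2+\eta}. \tag{3.5}$$

Let $Z$ be a lap of $g^{n+1}$ that meets $Y$. Each $g^{n+1-k}Z$ lies on one side of $c$. Hence only end segments were removed from $Z$, and $Y\cap Z$ is an interval. At an endpoint of age $k$, the removed segment $Z_k=Z\cap g^{-(n+1-k)}B_k$ has image of length at least $l_k$ under $g^{n+1}$.

The function $P^{n+1}1_Z$ is convex on $g^{n+1}Z$. Between the images of the two segments it is therefore at most the larger of its averages over them, and these averages are at most $|Z_k|/l_k$. The variation of $\phi_Z=P^{n+1}1_{Y\cap Z}$ is at most four times its supremum. By (2.3) and (3.4),
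$$\sum_Z\mathrm{Var}\,\phi_Z\le C\sum_k\frac{|B_k|}{l_k}\le C\big(K/r+\delta^{-1/2+\eta}\big)\le C\delta^{-1/2+\eta}. \tag{3.6}$$
Since $|I\setminus Y|\le CKr$, translation by δ changes $P^{n+1}1$ by $O(\delta^{1/3})$ in $L_1$. This proves (b).

(c) The function $\psi_Z=P^n1_{Y\cap Z}$ equals $|g'|\,\phi_Z\circ g$ on the interval $V=g^n(Y\cap Z)$. This interval misses $B$, so $f$ is monotone on it by (3.1). Replacing $|g'|$ by $|f'|$ changes $\psi_Z$ by at most $C\delta^{2/3}\int\psi_Z/|x-c|$ in $L_1$.

After this replacement, the image under $P_f$ is $\phi_Z\circ g\circ(f|_V)^{-1}$. The map $g\circ(f|_V)^{-1}$ extends to an increasing homeomorphism of $\mathbb R$ within δ of the identity. So this image is within $\delta\,\mathrm{Var}\,\phi_Z$ of $\phi_Z$ in $L_1$. Summing over $Z$ and using (2.3) and (3.6),
$$\|(P_g-P_f)P^n1_Y\|_1\le C\delta^{2/3}\log(1/\delta)+C\delta^{1/2+\eta}.$$
Combine this with (3.5) and take Cesàro means. Finally replace $1_B\rho_g$ by $w_g1_B$, which by (a) costs $O(Kr^{3/2})=O(K\delta^{3/5})$. ■

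From now on constants may depend on $f$. The letter $A$ denotes either $\log|f'|$ or a fixed Lipschitz function. We put $S_mA=\sum_{i<m}A\circ f^i$ and $A_\ell=\max(A,-\ell)$. By (2.3) and Hölder's inequality,
$$\int|A_\ell-A|\circ f^n\,|\nu|\le Ce^{-\ell/4}\|\nu\|_*\qquad(n\ge0). \tag{3.7}$$

Since the critical orbit is infinite, the $\Lambda_i$ are disjoint and $c_{2p+1}$ is interior to Λ. Attach collars of lengths $e_1\ll\dots\ll e_{2p}\ll1$ at $c_1,\dots,c_{2p}$. This gives disjoint closed intervals $\Omega_i\supset\Lambda_i$, with union Ω, such that $f(\Omega_i)\subset\operatorname{int}\Omega_{i+1}$ and $f^{2p}(\Omega)\subset\Lambda$. Call ν *admissible* if it is supported in Ω, has integral zero on each $\Omega_i$, and $\|\nu\|_*<\infty$.

**Lemma 3.4** *There is $\theta<1$ such that $|\int A\circ f^n\,\nu|\le C\theta^n\|\nu\|_*$ for all admissible ν. The functional $U(\nu)=\sum_{n\ge0}\int A\circ f^n\,\nu$ satisfies*
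$$|U(\nu)|\le C\lambda\log^2(2\Gamma/\lambda)\qquad\text{if }\ \|\nu\|_1\le\lambda\le\Gamma,\ \ \|\nu\|_*\le\Gamma. \tag{3.8}$$

**Proof.** Let $\|\nu\|_*\le1$ and $0<t<1/2$. Mollify ν at scale $t^3$. Then cut it off, at scale $t^4$, near the complement of Ω and near the critical points of $f^{2p}$. The total cost in $L_1$ is $O(t)$. The image $\nu_1$ of the result under $P_f^{2p}$ is supported in Λ and has Lipschitz norm at most $t^{-C}$.

Mollify $\rho_f$ at a scale equal to a high power of $t$, and let $\rho_1$ be the maximum of the result and $\operatorname{ess\,inf}_\Lambda\rho_f$. By Lemma 3.3(b), the function $\psi=\nu_1/\rho_1$ satisfies
$$\|P_f^{2p}\nu-\psi\rho_f\|_1\le Ct,\qquad\|\psi\|_{\rm Lip}\le t^{-C}.$$
In particular $\int_{\Lambda_i}\psi\,d\mu_f=O(t)$. Apply Theorem 2.1(c) to ψ and $A_\ell$ with $\ell=\log(1/t)$, and use (3.7):
$$\Big|\int A\circ f^{n+2p}\,\nu\Big|\le Ct^{1/4}+C\theta^nt^{-C}.$$
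Taking $t$ to be a small power of $\theta^n$ proves the first assertion, with a new θ.

For (3.8) we may assume $\Gamma=1$. By (3.7) with $\ell=4\log(2/\lambda)$, every term of the series is $O(\lambda\log(2/\lambda))$. Use this for the first $C\log(2/\lambda)$ terms and the exponential bound for the rest. ■

Shifting the series gives
$$U(\nu)=\int S_mA\;\nu+U(P_f^m\nu). \tag{3.9}$$

## 4. Response of the entropy

Fix $l_0$ with $B(c_1,2l_0)\subset\Omega$, and define
$$W(t)=U\big(\chi^{l_0}_{c_1+t}-\chi^{l_0}_{c_1}\big),\qquad|t|\le l_0.$$
By (2.4) and (3.8),
$$|W(t)|\le C|t|^{1/2}\log^2|t|. \tag{4.1}$$
The next two theorems show that $W$ governs the response and that the exponent in (4.1) is exact.

**Theorem 4.5** *Let $f\in\mathcal G_M$ and $A=\log|f'|$. Uniformly over $g\in\mathcal G_M$ with $\|g-f\|_\infty\le\delta$, as $\delta\to0$,*
$$h(g)-h(f)=w_g\,\kappa^{-1/2}\,W\big(J_f(g-f)\big)+O(\delta^{1/2+\eta}).$$
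*For Lipschitz $A$, the same formula holds for $\int A\,d\mu_g-\int A\,d\mu_f$.*

**Theorem 4.6** *Let $f\in\mathcal G$. Let $A=\log|f'|$, or let $A$ be Lipschitz with different averages on two periodic orbits in Λ. There are an integer $R$ and scales $u_i$, with $u_{i+1}\le(1-1/R)u_i$ and $u_i\ge e^{-Ri}$, such that each $[-Ru_i,Ru_i]$ contains an open interval $Q_i$ of length $u_i/R$ on which*
$$|W|\ge\sqrt{u_i}/R.$$

**Proof of Theorem 4.5.** For small δ we have $g(\Omega_i)\subset\Omega_{i+1}$ and $c^g\in\operatorname{int}\Omega$. By ergodicity, $\mu_g$ gives mass $1/p$ to each $\Omega_i$. So $\rho_g-\rho_f$ is admissible, with bounded norm.

Put $\ell=4\log(1/\delta)$, choose $n=O(\ell)$ with $\theta^n\le\delta$, and let $\Sigma=S_nA_\ell$. Then $\|\Sigma\|_\infty\le C\ell^2$. By (3.7) and Lemma 3.4, every admissible ν of bounded norm satisfies
$$\int A_\ell\circ f^n\,\nu=O(\delta),\qquad\int\Sigma\,\nu=U(\nu)+O(\delta\ell). \tag{4.2}$$
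Since $P_g\rho_g=\rho_g$, it follows that
$$\int\Sigma\,(P_g-P_f)\rho_g=\int(A_\ell-A_\ell\circ f^n)\rho_g=\int A\,(\rho_g-\rho_f)+O(\delta). \tag{4.3}$$

Write $\nu\sim\nu'$ if $\int\Sigma\,(\nu-\nu')=O(\delta^{1/2+\eta})$. This holds whenever $\|\nu-\nu'\|_1=O(\delta^{1/2+\eta})$, and $O(K)$ such relations may be added. We also have
$$\nu\sim P_f\nu\quad\text{if }\nu=[F]-[\tilde F]\text{ for two folds of the same age }k\le K. \tag{4.4}$$
To see this, note that $\int\Sigma\,(\nu-P_f\nu)=\int A_\ell\,\nu-\int A_\ell\circ f^n\,\nu$. The first integral is $O(r\delta^{3/4}/d_k)=O(\delta)$. By (3.3), ν is within $O(\delta^{2/3})$ in $L_1$ of an admissible difference of spikes of bounded norm. So the second integral is $O(\delta^{2/3}\ell)$ by (4.2).

Let $\nu_k=[g^k(c^g+x)]-[f^k(c+x)]$. Then $(P_g-P_f)P_g^k1_B=\nu_{k+1}-P_f\nu_k$, and $\|\nu_0\|_1=O(\delta^{2/3})$. Lemma 3.3(c) and (4.4) give
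$$(P_g-P_f)\rho_g\sim w_g\,\nu_{K+1}. \tag{4.5}$$

Put $v=g-f$, $t=J_f(v)$ and $y_k=g^k(c^g)-c_k$. For $k\le K+1$ we have $y_k=O(\delta^{99/100})$. By (3.1),
$$y_1=v(c)+O(\delta^{4/3}),\qquad y_{k+1}=f'(c_k)y_k+v(c_k)+O(\delta^{4/3}).$$
Dividing by $D_k$ and summing gives $y_{K+1}/D_K=t+O(\delta^{1+\eta})$. In the same way, $(f^K(c_1+t)-c_{K+1})/D_K=t+O(\delta^{4/3})$. Thus the folds $g^{K+1}(c^g+x)$ and $f^K(c_1+t-\kappa x^2)$ have vertices at distance $O(|D_K|\delta^{1+\eta})$.

Let $\zeta=[c_1+t-\kappa x^2]-[c_1-\kappa x^2]$. By (3.3) and (2.4), $\nu_{K+1}\sim P_f^K\zeta$. By (4.4), $P_f^K\zeta\sim\zeta$. Finally
$$\zeta=\kappa^{-1/2}\big(\chi^{\kappa r^2}_{c_1+t}-\chi^{\kappa r^2}_{c_1}\big)\sim\kappa^{-1/2}\big(\chi^{l_0}_{c_1+t}-\chi^{l_0}_{c_1}\big),$$
because by (2.4) the two sides differ by $O(\delta/r)$ in $L_1$. Together with (4.2), (4.3) and (4.5), this proves the formula for $\int A\,(\rho_g-\rho_f)$.

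For the entropy it remains to bound $\int(\log|g'|-\log|f'|)\rho_g$. Truncating both logarithms at $-\ell$ costs $O(\delta)$. The truncations differ by at most $C\ell$ everywhere, and by at most $C\delta^{2/3}/|x-c^g|$ outside $B(c^g,C\delta^{2/3})$. By (2.3) the integral is $O(\delta^{2/3}\ell)$. ■

**Proof of Theorem 4.6.** *Step 1: the scales.* We use the hyperbolic times of Alves, Bonatti and Viana [1]. Let $f\in\mathcal G_M$. By (2.1), if $t_1$ is small, the $N$th partial sum of the numbers
$$\log|f'(c_i)|-\alpha/2-1_{\{d_i<t_1\}}\log(1/d_i),\qquad i\ge1,$$
exceeds $\alpha N/4$ for large $N$. These numbers are at most $\log M$. So the times $N$ at which the partial sum exceeds all earlier ones have positive lower density. At such a time,
$$\max\big(|D_i|,\ t_1|D_i|/d_{i+1}\big)\le e^{-\alpha(N-i)/2}|D_N|,\qquad0\le i<N. \tag{4.6}$$
Our scales are the numbers $u=1/|D_N|$ for large $N$ of this kind. They have the stated spacing and size, by (4.6) and $|D_N|\le M^N$.

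Let $m\le N$ and $t\le\min(t_0ue^{\alpha(N-m)/2},2l_0)$. By (4.6), $t\sum_{i<m}|D_i|/d_{i+1}\le Ct_0$. Fix $t_0$ small. Induction on $i$ then shows that, on $B(c_1,t)$, we have $|f^i-c_{i+1}|\le d_{i+1}/2$ for $i<m$ and $\frac12\le(f^i)'/D_i\le2$ for $i\le m$. Moreover,
$$S_mA\ \text{ and }\ \log|(f^m)'|\ \text{ are }(1/t)\text{-Lipschitz on }B(c_1,t). \tag{4.7}$$

*Step 2: equicontinuity.* Put $L=l_0/u$ and $U_u(\phi)=U\big(u^{-1}\phi((\cdot-c_1)/u)\big)$. Then
$$W_u(t):=u^{-1/2}W(ut)=U_u(\chi^L_t-\chi^L_0).$$
Suppose that φ has integral zero and support in $[-y,y]$, where $2\le y\le2L$, and that $\|\phi\|_1\le\lambda\le\Gamma$ and $\|\phi\|_*\le\Gamma$. We claim that
$$|U_u(\phi)|\le C\lambda\log^2(y\Gamma/\lambda). \tag{4.8}$$
Take $m=\max(0,N-\lceil(2/\alpha)\log(y/t_0)\rceil)$, so that (4.7) holds with $t=uy$. On $[-y,y]$, the derivative of $x\mapsto f^m(c_1+ux)$ has modulus between $y^{-C}$ and 2, and the logarithm of this modulus is 1-Lipschitz. So this map sends φ to an admissible function of norm at most $y^C\Gamma$. Now (3.9), (4.7) and (3.8) give (4.8).

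Let $|t|,|t'|\le y$, where $2\le y\le L$, and put $d=|t-t'|$. Split $\chi^L$ into $\chi^y$ and the pieces $\chi^{\min(2z,L)}-\chi^z$, where $z=2^jy<L$. By (2.4), the differences of their translates by $t$ and $t'$ have $L_1$ norms at most $4\sqrt d$ and $2d/\sqrt z$ respectively. Applying (4.8) to each and summing gives
$$|W_u(t)-W_u(t')|\le C\sqrt d\,\log^2(4y^2/d). \tag{4.9}$$
Thus the functions $W_u$ are locally equicontinuous, and $|W_u(t)|\le C(1+|t|)$.

*Step 3: a test function.* Cover the critical orbit by finitely many intervals $T=B(c_j,t_0/4)$, $j\geq1$. They lie in Ω if $t_0$ is small. For each $T$ we claim that there are $m$ and $x,x'\in T\cap f^{-m}T$, not critical for $f^m$, with
$$S_mA(x)-S_mA(x')>6. \tag{4.10}$$

Suppose that $A=\log|f'|$. Since laps shrink, $T$ contains a point $z$ with $f^iz=c$ for some $i$. For $m=i+j$ we have $f^mz\in T$, and $S_mA$ tends to $-\infty$ at $z$. This gives (4.10).

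In the Lipschitz case, let $c_j\in\Lambda_i$, and choose points $z_1,z_2\in\Lambda_i$ on the two periodic orbits. They are repelling and interior to $\Lambda_i$. Take a common period $q$ with $f^q(T\cap\Lambda_i)=\Lambda_i$. By Theorem 2.1(b), there are points close to $z_1$ and $z_2$ that a common iterate of $f^q$ sends into $T$. Pull each of them back $k$ times by the contracting inverse branch of $f^q$ at its periodic point, and then once more by $f^q$ into $T$. The two orbit segments obtained have equal length, and their sums of $A$ differ by a nonzero multiple of $k$ plus $O(1)$. A large $k$ and a small perturbation give (4.10).

Let ψ be the difference of two narrow smooth probability densities at $x$ and $x'$. By (3.9), $U(\psi)-U(P_f^m\psi)>6$. So one of ψ and $P_f^m\psi$, call it $\psi_T$, satisfies $|U(\psi_T)|>3$. It is $C^1$, compactly supported in $T$, of integral zero, and $\|\psi_T\|_1\le2$.

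Given $N$, choose $T\ni c_{N+1}$. The map $G(x)=f^N(c_1+ux)$ sends $(-t_0,t_0)$ diffeomorphically onto an interval containing $T$. Let $\phi=|G'|\,\psi_T\circ G$ on $(-t_0,t_0)$, and $\phi=0$ elsewhere. Then $\int\phi=0$ and $\|\phi'\|_\infty\le C$. By (3.9) and (4.7),
$$|U_u(\phi)|\ge1. \tag{4.11}$$

*Step 4: Abel inversion.* Put
$$\Phi(t)=-\frac1\pi\int_t^\infty\phi'(y)(y-t)^{-1/2}dy,\qquad\text{so that}\qquad\phi(x)=\int_x^\infty\Phi(t)(t-x)^{-1/2}dt.$$
The function Φ vanishes for $t>1$. Since $\int\phi'=\int y\phi'(y)\,dy=0$, we have $|\Phi(t)|\le C(1+|t|)^{-5/2}$ and
$$\int_{-L/2}^1\Phi=-\frac2\pi\int\phi'(y)\sqrt{y+L/2}\,dy=O(L^{-3/2}).$$

Let $\phi_L=\int_{-L/2}^1\Phi(t)(\chi^L_t-\chi^L_0)\,dt$. On $x>-L/2$ we have $\phi_L-\phi=O(L^{-3/2})\chi_0^L$. On $x\le-L/2$, φ vanishes and $\chi^L_t-\chi^L_0$ has $L_1$ norm at most $C|t|L^{-1/2}$. Hence $\|\phi_L-\phi\|_1\le CL^{-1/2}$. Also $\|\phi_L-\phi\|_*\le C\sqrt L$, so (4.8) gives $U_u(\phi_L-\phi)\to0$ as $u\to0$. By (4.11), for small $u$,
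$$\frac12\le|U_u(\phi_L)|\le C\int_{-L/2}^1|W_u(t)|(1+|t|)^{-5/2}dt.$$
Since $|W_u(t)|\le C(1+|t|)$, the part of the right side outside a fixed bounded interval is below $1/4$. So $|W_u|\ge1/C$ at some point of that interval. By (4.9), $|W_u|\ge1/(2C)$ on an interval of fixed length around this point. ■

## 5. The entropy estimator and its rate

Let $\tilde\tau_n$ be a preliminary estimator, and let $\delta_n\to0$ be known numbers with
$$P\big(\|\tilde\tau_n-\tau\|_\infty\le\delta_n\big)\to1. \tag{5.1}$$
We choose the simplest map compatible with the data, an idea that goes back to Cover [8]. Fix a sequence in each $\mathcal G_M$ that is dense in the uniform norm. Take the least $M$ whose sequence has a member within $2\delta_n$ of $\tilde\tau_n$, and let $\hat g_n$ be the first such member. Our estimator is
$$\hat h_n=h(\hat g_n), \tag{5.2}$$
with $\hat h_n=0$ if no such $M$ exists.

We write $C^s$ for the functions whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$.

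**Theorem 5.7** *If $\tau\in\mathcal G$ and* (5.1) *holds, then $\hat h_n-h(\tau)=O_P(\delta_n^{1/2}\log^2\delta_n)$. In particular, for centred Gaussian errors and given $s>3$, one estimator satisfies*
$$\hat h_n-h(\tau)=O_P\big(n^{-s/(4s+2)}\log^{5/2}n\big)\qquad\text{for every }\tau\in\mathcal G\cap C^s.$$

**Proof.** Let $\tau\in\mathcal G_M$. On the event in (5.1), $\hat g_n\in\mathcal G_M$ and $\|\hat g_n-\tau\|_\infty\le3\delta_n$. Theorem 4.5 and (4.1) give the first assertion.

For the second, let $\tilde\tau_n$ be the least squares fit in the multiwavelet space of piecewise polynomials of degree $\lceil s\rceil-1$ on dyadic cells of length $2^{-j}\asymp n^{-1/(2s+1)}$. On $I$, the conditional density of $X_{i+1}$ given the past lies between two positive constants. By Bernstein's inequality for martingales, the following hold on all cells with probability tending to one. The Gram matrix of the rescaled monomials has eigenvalues of order $n2^{-j}$, and the inner products of these monomials with the errors are $O(\sqrt{n2^{-j}\log n})$. Comparison with the Taylor polynomial of τ gives $\|\tilde\tau_n-\tau\|_\infty=O(2^{-js}\sqrt{\log n})$. So (5.1) holds with $\delta_n=n^{-s/(2s+1)}\log n$. ■

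For the lower bounds we use the following form of the two-point argument.

**Lemma 5.8** *Suppose that an estimator of $h$ has error $o_P(\sqrt{q_n})$ at every map of a set $\mathcal E_0\subset\mathcal G$, and let $\gamma>0$. Then $\mathcal E_0$ is a countable union of sets $\mathcal E$ with the following property. If $f,g\in\mathcal E$, $n\ge n_0(\mathcal E)$, and the two laws of the data are within $1/2$ in total variation, then $|h(f)-h(g)|\le\gamma\sqrt{q_n}$.*

**Proof.** For each $n_0$, take the maps at which the error is at most $\gamma\sqrt{q_n}/2$ with probability at least $7/8$ for all $n\ge n_0$. Under the law given by $f$, the corresponding events for $f$ and $g$ have probabilities at least $7/8$ and $3/8$. So they intersect. ■

Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Under a probability Π, let $a$ be uniform on $[3,4]$ and let $\xi_2,\xi_3,\dots$ be uniform on $[0,1]$, all independent. For a small fixed $\beta>0$ put
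$$\tau(x)=ax(1-x)+\beta\sum_{j\ge2}\xi_j2^{-js}\psi_0\big(2^j(x-\tfrac12)\big). \tag{5.3}$$
The derivatives of the terms of the series have non-overlapping supports, so these functions form a bounded subset of $C^s$.

**Theorem 5.9** *Let the errors be centred Gaussian and $s>3$. Then $\Pi(\tau\in\mathcal G)>0$. For any estimator, the maps* (5.3) *in $\mathcal G$ at which its error is $o_P(n^{-s/(4s+2)})$ form a Π-null set.*

**Proof.** Fix $(\xi_j)$, and let $a_*\in(3,4]$ be the value of $a$ for which $\tau(\frac12)=1$. The perturbation is small in $C^3$, so for $a\le a_*$ the map is S-unimodal with $c=\frac12$. At $a_*$ we have $c_2=0$ and $J_\tau(x(1-x))=\frac14$. Theorem 2.2(a), the remark following it, and Fubini's theorem give the first assertion.

Suppose that the set in the second assertion is not null. Pass to a non-null subset on which $M$, and the integer $R$ of Theorem 4.6, are constant. Apply Lemma 5.8 with $q_n=n^{-s/(2s+1)}$ and a small γ, to be chosen in terms of $M$, $R$ and the model. This gives a non-null set $\mathcal E$. Let $\bar{\mathcal E}$ be its closure in the product space of the coefficients.

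Let $p_j(f)$ be the probability that resampling the single coefficient $\xi_j$ of $f$ gives a point outside $\bar{\mathcal E}$. Approximating $\bar{\mathcal E}$ by cylinder sets shows that $\int_{\bar{\mathcal E}}p_j\,d\Pi\to0$. By Fatou's lemma and the law of large numbers, there is $f\in\mathcal E$ whose coefficients $\xi_j$ are equidistributed and for which
$$\liminf_{m\to\infty}\frac1m\sum_{j\le m}p_j(f)=0. \tag{5.4}$$

To each scale $u_i$ of $f$ attach the level $j$ with $Hu_i\le\beta2^{-js}<2^sHu_i$, where $H$ is a constant. The lower density of these levels is at least a positive number depending only on $R$ and $s$. Choose $H=H(R,s)$ so large that the levels which also satisfy $\xi_j\in[2R/H,1-2R/H]$ still have positive lower density. By (5.4), $p_j(f)\to0$ along a sequence of such levels.

Replacing $\xi_j$ by $\xi'$ changes $f$ by a function $v$ with
$$J_f(v)=\beta2^{-js}(\xi'-\xi_j)(1+o(1))\qquad(j\to\infty),$$
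because $c_k\ne c$ for $k\ge1$ and $\sum1/|D_k|<\infty$. Along our sequence, the set of $\xi'$ with $J_f(v)\in Q_i$ has measure bounded below. So one such $\xi'$ gives a point of $\bar{\mathcal E}$. A nearby point of $\mathcal E$ gives a map $g$ with
$$J_f(g-f)\in Q_i,\qquad\|g-f\|_\infty\le Cu_i,\qquad\|g-f\|_2^2\le C2^{-j(2s+1)}.$$
Since $w_g\kappa^{-1/2}\ge M^{-3/2}$, Theorems 4.5 and 4.6 give, for large $i$,
$$|h(g)-h(f)|\ge\frac{\sqrt{u_i}}{2RM^{3/2}}. \tag{5.5}$$

The variables $X_1,X_2,\dots$ have uniformly bounded densities. So the Kullback–Leibler divergence between the two laws of the data is at most $C(\|g-f\|_\infty^2+n\|g-f\|_2^2)$. Take $n=\lfloor2^{j(2s+1)}/C'\rfloor$ with $C'$ large. By Pinsker's inequality the laws are within $1/2$ in total variation, and hence
$$|h(g)-h(f)|\le\gamma\sqrt{q_n}\le C''\gamma\sqrt{u_i}.$$
Here $C''$ depends only on $R$, $s$, β and the error variance. For small γ this contradicts (5.5). ■

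## 6. Application to the logistic family

Recall that $\mathcal C$ contains almost every parameter for which $\tau_a(x)=ax(1-x)$ has an acim. Put $\mathcal C_M=\{a\in\mathcal C:\tau_a\in\mathcal G_M\}$.

Let $E\subset\mathcal C_M$ have outer density one at $a\in E$, as it does at almost every one of its points. Let $R,u_i,Q_i$ be given by Theorem 4.6 for $\tau_a$. For every large $i$ there is $b\in E$ with $J_{\tau_a}(\tau_b-\tau_a)=(b-a)J_a\in Q_i$. By Theorem 4.5,
$$|b-a|\le\frac{Ru_i}{|J_a|},\qquad|h(\tau_b)-h(\tau_a)|\ge\frac{\sqrt{u_i}}{2RM^{3/2}}. \tag{6.1}$$

**Theorem 6.10** *Let $\tau=\tau_a$ in* (1.1). *Put $q_n=n^{-1/2}$ if the errors are $N(0,\sigma^2)$, and $q_n=n^{-1}$ if they are uniform on $[-\sigma,\sigma]$, where $\sigma>0$ is fixed.*

(a) *One estimator of $h(\tau_a)$ has error $O_P(\sqrt{q_n}\log^{5/2}n)$ for every $a\in\mathcal C$.*

(b) *For any estimator, the parameters $a\in\mathcal C$ at which its error is $o_P(\sqrt{q_n})$ form a Lebesgue null set.*

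**Proof.** (a) Write $X_{i+1}=aV_i+\epsilon_i$, where $V_i=X_i(1-X_i)1_I(X_i)$. Whatever the past, $V_{i+1}\ge1/C$ with probability at least $1/C$. For Gaussian errors, the least squares estimator therefore satisfies
$$\hat a-a=\sum V_i\epsilon_i\Big/\sum V_i^2=O_P(n^{-1/2}).$$
For uniform errors, let $\hat a$ be the midpoint of the interval of all $b\in[0,4]$ with $\max_i|X_{i+1}-bV_i|\le\sigma$. For small $t$, each pair of steps excludes $a+t$ with conditional probability at least $|t|/C$. So $\hat a-a=O_P(1/n)$. In both cases apply Theorem 5.7 with $\tilde\tau_n=\tau_{\hat a}$ and $\delta_n=q_n\log n$.

(b) The laws of the data under $a$ and $b$ are within $C|a-b|/q_n$ in total variation. This follows from Pinsker's inequality for Gaussian errors, and from coupling step by step for uniform errors.

If the set in (b) is not null, pass to a non-null subset on which $M$ and $R$ are constant and $|J_a|\ge1/R$. Lemma 5.8 gives a further non-null subset $E$. Choose $a,b\in E$ as in (6.1), with $i$ large, and let $n$ be the largest integer with $q_n\ge2CR^2u_i$. The two laws are then within $1/2$, so
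$$|h(\tau_b)-h(\tau_a)|\le\gamma\sqrt{q_n}\le2\gamma R\sqrt{Cu_i}.$$
This contradicts (6.1) if γ was chosen small in terms of $M$, $R$ and σ. ■

Inequality (6.1) also holds for averages of the Lipschitz functions in Theorem 4.6. This gives a purely dynamical statement.

**Theorem 6.11** *For almost every $a\in\mathcal C$, and every measurable $E\subset\mathcal C$ of density one at $a$,*
$$\limsup_{b\to a,\ b\in E}\frac{|h(\tau_b)-h(\tau_a)|}{|b-a|^{1/2}}>0.$$
*The same holds for $b\mapsto\int A\,d\mu_{\tau_b}$, for every Lipschitz $A$ that has different averages on two periodic orbits in the support of $\mu_{\tau_a}$.*

**Proof.** Almost every $a\in\mathcal C$ is a point of outer density one of some $\mathcal C_M$ that contains it. Apply (6.1) to $(E\cup\{a\})\cap\mathcal C_M$. ■

Thus the exponent $1/2$ in the upper bound of [5] is exact at almost every logistic parameter with an acim. At these parameters the entropy has no derivative, even after a set of density zero is discarded.
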